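# Substitutes, Demand Indices and Convergence of the Controlled Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima's controlled penalty algorithm seeks a restricted generalized Nash equilibrium (GNE) by adjusting the fines for violating shared constraints. It is a heuristic, and the penalized games it solves usually have many equilibria. We ask when it works whichever of these equilibria is played, with fines proportional to fixed player weights and diminishing steps. We first treat games in which every linear tax induces a unique equilibrium and high taxes secure compliance. There we prove convergence when the resources are gross substitutes and obey a strict law of aggregate demand.

We then consider resource sharing games of arbitrary size, built from a class of strongly convex technologies that includes the one-resource quadratic ones. If the class is closed under renaming of resources, the two conditions are also necessary. For any class, such fines can approximately enforce the normalized equilibrium in every game if and only if each set of resources has a quantity index obeying the law of demand. Reversing the priority of the algorithm's two updates gives an asymptotically feasible method that converges on all of this larger domain, which includes complements.

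**Key words.** Generalized Nash equilibrium, shared constraints, exact penalty, equilibrium selection, gross substitutes, law of aggregate demand.

## 1 Introduction

A generalized Nash equilibrium problem (GNEP) with shared constraints typically has a continuum of solutions, because different players may attach different shadow prices to one resource. Rosen's normalized equilibrium [15] requires these prices to be proportional to given weights. Fukushima [7] relaxed the requirement to membership in a cone and called the resulting solution a restricted GNE. To compute one, he proposed the controlled penalty algorithm. It raises the fines on violated constraints until a GNE appears. If that GNE is unsuitable, it lowers the fines that exceed some player's shadow price. The method was offered as a heuristic and interpreted as a Pigovian taxation process. Its occasional failures in experiments were left unexplained.

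Conditions under which exact penalties yield *some* GNE are given in [7], and by Facchinei and Pang [6], Facchinei and Kanzow [5], and Ba and Pang [3]. Normalized equilibria can be reached with other penalty terms, as in the methods of Kanzow and Steck [10] and Konnov [12]. We know of no convergence result for the controlled penalty algorithm, and no description of the games in which its fines can select an equilibrium.

The difficulty is that a fine differs from a tax. When a resource is exactly exhausted, the fine is only an upper bound on each player's shadow price. The players may settle on any of many equilibria, and the regulator does not choose which. We therefore require success for every such choice, and obtain three results.

1. The algorithm converges under gross substitutes and a strict law of aggregate demand, provided that taxed equilibria are unique and high taxes secure compliance (Theorem 3.1).
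2. For the classes of resource sharing games defined in Section 4 that are closed under renaming of resources, these two conditions are necessary. When they fail, there is a game in which almost no fine vector proportional to the weights guarantees a GNE near the normalized one (Theorem 5.1).
3. If small violations are tolerated, such fines succeed on a larger domain of classes, which we determine exactly. One algorithm, obtained by lowering fines before raising them, converges on the whole domain (Theorem 6.1).

Section 7 shows that the original algorithm can run forever on the test problem of [7], although a restricted GNE exists.

Several ingredients come from the theory of markets. Gross substitutability is the classical condition for convergence of price adjustment [1, 11], and the uniqueness assertion in Theorem 3.1 is of a familiar kind [4]. The law of aggregate demand is taken from Hatfield and Milgrom [9]; see [14] for divisible goods. Our converses follow the spirit of the maximal domain theorem of Gul and Stacchetti [8]. Moving the prices of a set of goods together, with the dual function as a Lyapunov function, is used by Ausubel [2]. In those price adjustment processes, agents respond to the posted prices. For our resource sharing games, posted taxes would need no substitutes condition at all, since gradient descent on the dual function converges. The conditions found here arise from the use of fines.

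*Notations:* For $\lambda=(\lambda_i^\nu)\in\mathbb R^{mN}$, we write $\lambda_i\in\mathbb R^N$ for the entries of constraint $i$ and $\lambda^\nu\in\mathbb R^m$ for those of player $\nu$. Vector inequalities are componentwise, $t_+=\max\{0,t\}$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Penalized Games and the Controlled Penalty Algorithm

Player $\nu\in\{1,\dots,N\}$ solves

$$\text{minimize } f^\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g_i(x^\nu,x^{-\nu})\le0\ \ (i=1,\dots,m),\quad x^\nu\in X^\nu .$$

Each $X^\nu$ is nonempty, compact and convex. The functions $f^\nu$ and $g_i$ are continuously differentiable and convex in $x^\nu$.

For $\lambda\in\mathbb R_+^{mN}$, the *taxed game* is the Nash game in which player $\nu$ minimizes $f^\nu+\sum_i\lambda_i^\nu g_i$ over $X^\nu$. We assume throughout:

**(A0)** For every $\lambda\ge0$, the taxed game has exactly one equilibrium $x(\lambda)$.

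This holds, for example, if the $g_i$ are affine and $(\nabla_{x^\nu}f^\nu)_{\nu=1}^N$ is strictly monotone. The map $x(\cdot)$ is bounded and has a closed graph, so it is continuous. Put $Z(\lambda)=g(x(\lambda))$.

In the *penalized game* $\mathrm{NEP}(\rho)$, player $\nu$ minimizes $f^\nu+\sum_i\rho_i^\nu (g_i)_+$ over $X^\nu$. This game has an equilibrium for every $\rho\ge0$ [15]. By the subdifferential sum rule, its equilibria are exactly the points $x(\lambda)$ with

$$0\le\lambda\le\rho,\qquad Z_i(\lambda)>0\Rightarrow\lambda_i=\rho_i,\qquad Z_i(\lambda)<0\Rightarrow\lambda_i=0. \tag{1}$$

These are the relations (9) of [7]. If

$$\lambda\ge0,\qquad Z(\lambda)\le0,\qquad Z_i(\lambda)<0\Rightarrow\lambda_i=0, \tag{2}$$

then $x(\lambda)$ is a GNE, and we call $\lambda$ a *multiplier* of it. A GNE is *$\Lambda$-restricted* if it has a multiplier in the cone $\Lambda$. Every feasible equilibrium of $\mathrm{NEP}(\rho)$ is a GNE. Conversely, a GNE with multiplier $\lambda$ is an equilibrium of $\mathrm{NEP}(\rho)$ for every $\rho\ge\lambda$.

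Fix weights $\beta_1,\dots,\beta_m\in\mathbb R^N_{++}$. For $p\in\mathbb R_+^m$, let

$$\rho(p)=(p_1\beta_1,\dots,p_m\beta_m),\qquad z(p)=Z(\rho(p)),\qquad \Lambda^0=\{\rho(p)\mid p\ge0\}.$$

When all $\beta_i$ equal one vector $\beta$, the $\Lambda^0$-restricted GNEs are Rosen's normalized equilibria. Let $\Lambda=\prod_i\Lambda_i$ be a product of cones with $\Lambda\supseteq\Lambda^0$. We state the algorithm in the form implemented in [7, Section 7], where $\alpha_k=0.2/k$.

**Controlled Penalty Algorithm**

**Step 0.** Choose $p^0\in\mathbb R^m_{++}$ and step sizes $\alpha_k>0$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Set $k:=0$.

**Step 1.** Take any $\lambda^k$ satisfying (1) with $\rho=\rho(p^k)$, and put $x^k=x(\lambda^k)$.

**Step 2.** If $g(x^k)\le0$, go to Step 4.

**Step 3.** Obtain $p^{k+1}$ by multiplying $p_i^k$ by $1+\alpha_k$ for each $i$ with $g_i(x^k)>0$. Increase $k$ and return to Step 1.

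**Step 4.** If $\lambda^k\in\Lambda$, stop. Otherwise obtain $p^{k+1}$ by dividing $p_i^k$ by $1+\alpha_k$ for each $i$ with $\lambda_i^k\ne p_i^k\beta_i$. Increase $k$ and return to Step 1.

A *run* is any sequence generated in this way, with arbitrary choices in Step 1. A run that stops has found a $\Lambda$-restricted GNE.

## 3 Assumptions and Convergence

We use the following conditions, in which $0\le\lambda\le\lambda'$.

**(A1)** If $\lambda_i=\lambda_i'$, then $Z_i(\lambda)\le Z_i(\lambda')$.

**(A2)** If $x(\lambda)\ne x(\lambda')$, then $\sum_iZ_i(\lambda)>\sum_iZ_i(\lambda')$.

**(A3)** There is a number $B$ such that $Z_i(\lambda)\le0$ whenever $\min_\nu\lambda_i^\nu\ge B$.

Condition (A1) says that taxing other resources does not reduce the use of resource $i$. Condition (A2) says that a tax increase with any effect reduces total use.

**Lemma 3.1.** *Assume (A3). In an infinite run, $\{p^k\}$ is bounded, and the set $K$ of iterations that reach Step 4 satisfies $\sum_{k\in K}\alpha_k=\infty$.*

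*Proof.* By (1) and (A3), $p_i^k$ is raised only when $p_i^k\min_\nu\beta_i^\nu<B$. This gives boundedness. The quantity $\sum_i\log p_i^k$ gains at least $\log(1+\alpha_k)$ in Step 3 and loses at most $m\log(1+\alpha_k)$ in Step 4. It would therefore tend to infinity if $\sum_{k\in K}\alpha_k$ were finite. $\square$

**Lemma 3.2.** *Assume (A1) and (A2). Suppose that $z_i(p)\ge0$ whenever $p_i>0$. Let $0\le\lambda\le\rho(p)$, with $Z_i(\lambda)\le0$ whenever $\lambda_i\ne p_i\beta_i$. Then $x(\lambda)=x(\rho(p))$.*

*Proof.* If $\lambda_i=p_i\beta_i$, then $Z_i(\lambda)\le z_i(p)$ by (A1). Otherwise $p_i>0$, and $Z_i(\lambda)\le0\le z_i(p)$. Sum over $i$ and apply (A2). $\square$

**Theorem 3.1.** *Assume (A0)–(A3). Then there is exactly one $\Lambda^0$-restricted GNE $x^*$, and every run either stops or satisfies $x^k\to x^*$.*

*Suppose also that $x^*$ has a unique multiplier $\lambda^*$, and that $\lambda_i^*\ne0$ and $\beta_i\in\operatorname{int}\Lambda_i$ for every active constraint $i$. Then every run stops.*

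*Proof.* Consider an infinite run. One always exists if the stopping test is ignored, and neither Lemma 3.1 nor the convergence argument below uses that test. Define $\bar p_i=\limsup_kp_i^k$. We first show that

$$\bar p_i>0\ \Rightarrow\ z_i(\bar p)\ge0. \tag{3}$$

Let $\bar p_i>0$ and $K_i=\{k\mid\lambda_i^k=p_i^k\beta_i\}$. Outside $K_i$ the fine $p_i^k$ is never raised, and it is lowered at each $k\in K\setminus K_i$. If $K_i$ were finite, Lemma 3.1 would give $p_i^k\to0$. Hence $K_i$ is infinite.

If $k'$ is the last element of $K_i$ before $k$, then $p_i^k\le(1+\alpha_{k'})p_i^{k'}$. So $\{p^k\}_{k\in K_i}$ has an accumulation point $p'\le\bar p$ with $p_i'=\bar p_i$. For $k\in K_i$ we have $\lambda_i^k\ne0$, and (A1) and (1) give $z_i(p^k)\ge Z_i(\lambda^k)\ge0$. A second use of (A1) gives $z_i(\bar p)\ge z_i(p')\ge0$. This proves (3).

Put $x^*=x(\rho(\bar p))$. Any accumulation point $\lambda^\circ$ of $\{\lambda^k\}_{k\in K}$ satisfies $\lambda^\circ\le\rho(\bar p)$ and $Z(\lambda^\circ)\le0$. Lemma 3.2 yields $x(\lambda^\circ)=x^*$. Thus $z(\bar p)\le0$, and by (3) the point $x^*$ is a $\Lambda^0$-restricted GNE.

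Next let $(p,\lambda)$ be an accumulation point of the whole sequence $\{(p^k,\lambda^k)\}$. If $k'$ is the last element of $K$ before $k$, then $p^k\ge p^{k'}/(1+\alpha_{k'})$. Hence some $\lambda^\circ$ as above satisfies

$$\lambda^\circ\le\rho(p)\le\rho(\bar p).$$

By (A2), $\sum_iZ_i$ is nonincreasing along this chain. Its values at the two ends agree, so (A2) forces $x(\rho(p))=x^*$. In particular $z_i(p)=z_i(\bar p)=0$ whenever $p_i>0$. The relations (1) pass to the limit, and Lemma 3.2 gives $x(\lambda)=x^*$. Therefore $x^k\to x^*$.

For uniqueness, let $\rho(p)$ and $\rho(p')$ both satisfy (2), and let $q$ be the componentwise maximum of $p$ and $p'$. By (A1), $z_i(q)\ge0$ whenever $q_i>0$. Lemma 3.2 gives $x(\rho(p))=x(\rho(q))=x(\rho(p'))$.

Finally, every accumulation point of $\{\lambda^k\}$ is a multiplier of $x^*$. Under the additional assumptions, $\lambda^k\to\lambda^*=\rho(\bar p)$. For large $k$ we then have $\lambda_i^k\in\Lambda_i$ for active $i$, and $\lambda_i^k=0$ for inactive $i$. The stopping test is passed at every large $k\in K$. $\square$

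## 4 Resource Sharing Games

We now introduce a family of games in which the necessity of (A1) and (A2) can be examined. Resources are named by positive integers.

A *technology* consists of a finite nonempty set $J$ of resources, a nonempty compact convex set $Y\subseteq\mathbb R_+^J$, and a strongly convex, continuously differentiable cost $c:\mathbb R^J\to\mathbb R$. We require that $0\le y'\le y\in Y$ imply $y'\in Y$. Its *demand* is

$$d(\pi)=\operatorname*{argmin}_{y\in Y}\ \{c(y)+\pi^Ty\},\qquad\pi\in\mathbb R^J .$$

Demand for resources outside $J$ is zero, and their prices are ignored. If $\mu$ is the modulus of strong convexity, then

$$(\pi-\pi')^T(d(\pi')-d(\pi))\ge\mu\|d(\pi')-d(\pi)\|^2, \tag{4}$$

so $d$ is Lipschitz continuous. The *simple technology* on resource $i$ has $J=\{i\}$, $Y=[0,1]$ and $c(y)=y^2/2$.

A *class* $\mathcal C$ is a set of technologies that contains all the simple ones. It is *symmetric* if it is closed under injective renaming of resources. In a *$\mathcal C$-game*, each of finitely many players has a technology $(J^\nu,Y^\nu,c^\nu)$ from $\mathcal C$, with repetitions allowed, and

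$$X^\nu=Y^\nu,\qquad f^\nu(x)=c^\nu(x^\nu)-(v^\nu)^Tx^\nu,\qquad g_i(x)=\sum_\nu x_i^\nu-b_i .$$

The revenues $v^\nu$ and capacities $b_i>0$ are arbitrary, and $\{1,\dots,m\}$ contains every $J^\nu$.

Condition (A0) holds with $x^\nu(\lambda)=d^\nu(\lambda^\nu-v^\nu)$. Condition (A3) also holds, because $x_i^\nu(\lambda)=0$ once $\lambda_i^\nu$ exceeds the maximum of $|\partial f^\nu/\partial x_i^\nu|$ on $Y^\nu$.

From now on $\beta_i=\beta$ for all $i$. The dual function

$$D(p)=b^Tp+\sum_\nu\max_{y\in Y^\nu}\{-f^\nu(y)/\beta^\nu-p^Ty\}$$

is convex and has the Lipschitz gradient $-z(p)$. Since $0\in Y^\nu$ and $b>0$, its level sets in $\mathbb R^m_+$ are bounded. Its minimizers over $\mathbb R_+^m$ are the vectors $p$ for which $\rho(p)$ satisfies (2), and we call them *clearing prices*. They all yield the same normalized equilibrium $x^*$, the unique feasible minimizer of $\sum_\nu f^\nu/\beta^\nu$.

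**Lemma 4.1.** *If there is no clearing price $q\le p$, then $\mathrm{NEP}(\rho(p))$ has an infeasible equilibrium.*

*Proof.* Let $q$ minimize $D$ over $\{q\mid 0\le q\le p\}$. The optimality conditions say that $\lambda=\rho(q)$ satisfies (1). If $x(\lambda)$ were feasible, $q$ would be a clearing price. $\square$

For a finite nonempty set $I$ of resources, let $\mathcal D_I\subseteq\mathbb R^I$ consist of the vectors

$$\Delta=(d_i(\pi')-d_i(\pi))_{i\in I},\qquad \pi'\le\pi,\qquad \pi'_j=\pi_j\ \ (j\notin I),$$

where $d$ ranges over the demands in $\mathcal C$. These are the responses within $I$ to price cuts within $I$. The next lemma turns responses that offset one another into a second GNE with lower shadow prices.

**Lemma 4.2.** *Let $\Delta^1,\dots,\Delta^r\in\mathcal D_I$ arise from triples $(d^s,\pi^s,\pi'^s)$. Suppose that $\sum_s\Delta^s\le0$ and that $d^s(\pi'^s)\ne d^s(\pi^s)$ for some $s$. Then there are $P\ge1$ and a $\mathcal C$-game with $\beta=(1,\dots,1)$ such that:*

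*(i) the unique clearing price $p^*$ equals $P$ on $I$ and $0$ elsewhere;*

*(ii) each resource in $I$ has a simple player with revenue $P+1/2$;*

*(iii) there is a GNE $\bar x\ne x^*$ with a multiplier $\bar\lambda\le\rho(p^*)$.*

*If $\sum_s\Delta^s<0$, we can also make every entry of $\bar\lambda$ smaller than $P$.*

*Proof.* Put $\sigma=-\sum_s\Delta^s$. Take $P\ge1$ at least as large as all entries of the vectors $\pi^s-\pi'^s$, and define $p^*$ as in (i). Give player $s$ the demand $d^s$ and the revenue $p^*-\pi^s$ on his resources.

On each $i\in I$, add $L$ simple players with revenue $P+1/2$, where $L\ge\max\{1,2\max_i\sigma_i\}$. At a shadow price $t$ with $|t-P|\le1/2$, such a player consumes $1/2+P-t$.

For $i\in I$, let $b_i$ be the total demand at $p^*$. Make the other capacities too large to be reached. Then $p^*$ is a clearing price. It is the only one, because the simple players consume $1/2$ at $x^*$ and the resources outside $I$ are slack.

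Now give player $s$ the shadow prices $p^*-(\pi^s-\pi'^s)$, and give the simple players on $i$ the shadow price $P-\sigma_i/L$. Set each player's shadow prices to zero on resources outside his technology. The use of $i\in I$ changes by $\sum_s\Delta_i^s+\sigma_i=0$. Thus (2) holds, which proves (iii).

If $\sigma>0$, begin by slightly lowering the $I$-components of every $\pi'^s$. By continuity $\sigma$ stays positive, and the construction gives shadow prices below $P$. $\square$

## 5 The Domain of the Controlled Penalty Algorithm

For a single technology, the counterparts of (A1) and (A2) are the following conditions on all pairs $\pi'\le\pi$.

**(GS)** If $\pi_i'=\pi_i$, then $d_i(\pi')\le d_i(\pi)$.

**(AD)** If $d(\pi')\ne d(\pi)$, then $\sum_id_i(\pi')>\sum_id_i(\pi)$.

For example, let $Y$ be a box and $c(y)=\sum_i\phi_i(y_i)+\phi(\sum_iy_i)$, with smooth strongly convex $\phi_i$ and smooth convex $\phi$. Each optimal $y_i$ is a nonincreasing function of $\pi_i+\phi'(\sum_jy_j)$, and both conditions follow.

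Call $p\ge0$ *$\gamma$-safe* if every equilibrium $x$ of $\mathrm{NEP}(\rho(p))$ is feasible and satisfies $\|x-x^*\|<\gamma$. For $\delta>1$, define

$$\Lambda(\delta)=\{\lambda\ge0\mid \lambda_i^\nu/\beta^\nu\le\delta\lambda_i^{\nu'}/\beta^{\nu'}\ \text{ for all }i,\nu,\nu'\}.$$

This is the kind of cone used in the experiments of [7].

**Theorem 5.1.** *For a symmetric class $\mathcal C$, the following are equivalent.*

*(a) Every technology in $\mathcal C$ satisfies (GS) and (AD).*

*(b) In every $\mathcal C$-game, for all choices of $\beta$, $\Lambda$, $p^0$ and step sizes, every run of the Controlled Penalty Algorithm stops or converges to $x^*$.*

*(c) In every $\mathcal C$-game, for all $\beta$ and $\gamma>0$, the set of $\gamma$-safe vectors is not a Lebesgue null set.*

*If these statements fail, there are a $\mathcal C$-game and $\delta>1$ with the following property. With equal weights, the cone $\Lambda(\delta)$ and any given step sizes, almost every $p^0$ starts a run that neither stops nor converges to $x^*$.*

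*Proof.* **(a) implies (b).** Summing (GS) and (AD) over the players gives (A1) and (A2). Apply Theorem 3.1.

**(b) implies (c).** Suppose that the $\gamma$-safe vectors of some game form a null set.

The multipliers in $\Lambda(2)$ that satisfy (2) are bounded. Indeed, if $\lambda_i\ne0$, then resource $i$ is exhausted, so some player consumes it. His shadow price is bounded as in the verification of (A3), and the cone bounds the others. By compactness and uniqueness of $x^*$, we can therefore choose $\delta>1$ such that every $\Lambda(\delta)$-restricted GNE is at distance less than $\gamma$ from $x^*$.

For given step sizes, every reachable fine vector is the image of $p^0$ under one of countably many positive diagonal matrices. For almost every $p^0$, none of these images is $\gamma$-safe. In Step 1 we may then always choose an equilibrium that is infeasible or at distance at least $\gamma$ from $x^*$. With the cone $\Lambda(\delta)$, this run never stops. It reaches Step 4 infinitely often by Lemma 3.1, each time with $\|x^k-x^*\|\ge\gamma$. Thus (b) fails.

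**(c) implies (a).** We construct games with $\beta=(1,\dots,1)$ in which (c) fails. Together with the preceding argument, this also proves the last assertion of the theorem.

*Case 1: a technology violates (AD).* Let $I$ be its resource set and $\Delta\ne0$ the offending response, so that $\sum_i\Delta_i\le0$. The cyclic renamings of $I$ give vectors in $\mathcal D_I$ whose sum is nonpositive. Take the game of Lemma 4.2.

If $p\ge p^*$, then $\bar x$ is an equilibrium of $\mathrm{NEP}(\rho(p))$. Otherwise Lemma 4.1 supplies an infeasible equilibrium. Hence no vector is $\gamma$-safe for $\gamma=\|\bar x-x^*\|$.

*Case 2: a technology violates (GS).* A Lipschitz demand whose cross derivatives are nonnegative almost everywhere satisfies (GS). So $d$ is differentiable at some $\pi$ where the matrix $H=(-\partial d_i/\partial\pi_j)$ has a positive off-diagonal entry. Number the goods of this technology so that $H_{21}>0$. By (4), $H_{11}\ge\mu H_{21}^2>0$. Put $\kappa=H_{21}/H_{11}$, and choose an integer $n$ with $(n-1)\kappa\ge2$.

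The game has *main* resources $1,\dots,n$. For each ordered pair $(i,j)$ of distinct main resources, there is a player with the given technology whose good 1 is resource $j$ and whose good 2 is resource $i$. His remaining goods are auxiliary resources with capacities too large to be reached.

Let $p^*$ equal $1$ on the main resources and $0$ on the others. Choose the revenues so that each of these players demands $d(\pi)$ at $p^*$, as in Lemma 4.2. On each main resource add $L\ge2$ simple players with revenue $3/2$; the number $L$ is fixed below. Let the main capacities equal total demand at $p^*$. Then $p^*$ is the unique clearing price.

For a fine vector $p$, put $e_j=p_j-1$ for $j\le n$, and let $\varepsilon=\max_je_j$. We claim that $L$ and $\gamma\in(0,1/2]$ can be chosen so that

$$e\ge0,\quad 0<\varepsilon<\gamma\quad\Rightarrow\quad \mathrm{NEP}(\rho(p))\text{ has an infeasible equilibrium}. \tag{5}$$

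Let $i$ minimize $e_i$. Set all shadow prices on auxiliary resources to zero. On main resources set them equal to the fines, with one exception for each $j\ne i$: player $(i,j)$ has the shadow price $1-s_j$ on resource $j$, where $-e_j\le s_j\le1$.

Let $u_j$ and $u_j'$ be the changes, relative to $d(\pi)$, in this player's demand for goods 1 and 2. Then

$$Z_j=u_j-Le_j+E_j\quad(j\ne i),\qquad Z_i=\sum_{j\ne i}u_j'-Le_i+E_i. \tag{6}$$

The terms $E_j$ and $E_i$ come from the remaining pair players. They do not depend on any $s_j$, and their absolute values are at most $C_0\varepsilon$, where $C_0$ depends only on $d$ and $n$. In particular, $Z_j$ depends only on $s_j$ for $j\ne i$. Define

$$C_1=|\kappa H_{12}-H_{22}|+1+\kappa,\qquad C_2=(n-1)(\kappa C_0+C_1)+C_0 .$$

Fix $L\ge2$ with $L>2C_2/\kappa$, and put $M=(L+C_0+|H_{12}|+1)/H_{11}$. By differentiability, we can choose $\gamma\le\min\{1/2,1/M\}$ such that

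$$|u_j-H_{11}s_j+H_{12}e_i|\le\varepsilon,\qquad |u_j'-H_{21}s_j+H_{22}e_i|\le\varepsilon \tag{7}$$

whenever $\varepsilon<\gamma$ and $-e_j\le s_j\le M\varepsilon$.

By (6) and (7), $Z_j\ge0$ at $s_j=M\varepsilon$. Let $s_j$ be the least number in $[-e_j,M\varepsilon]$ with $Z_j\ge0$. Either $Z_j=0$, or all shadow prices on $j$ equal the fine. So (1) holds for resource $j$.

Moreover $u_j\ge Le_j-C_0\varepsilon$, and (7) gives $u_j'\ge\kappa u_j-C_1\varepsilon$. The choice of $i$ and $n$ gives $e_i\le(\kappa/2)\sum_{j\ne i}e_j$ and $\sum_{j\ne i}e_j\ge\varepsilon$. Consequently

$$Z_i\ge L\Big(\kappa\sum_{j\ne i}e_j-e_i\Big)-C_2\varepsilon\ge(\kappa L/2-C_2)\varepsilon>0 .$$

All shadow prices on $i$ equal the fine, so (1) holds for $i$ too. This proves (5).

If $e$ has a negative entry, Lemma 4.1 again gives an infeasible equilibrium. If $e\ge0$ and some $e_j\ge\gamma$, start from $\rho(p^*)$ and change the shadow prices of two simple players on $j$ to $1+\gamma$ and $1-\gamma$. Total use is unchanged, so we obtain an equilibrium of $\mathrm{NEP}(\rho(p))$ at distance at least $\gamma$ from $x^*$.

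Thus every $\gamma$-safe vector has $p_1=\dots=p_n=1$, and these vectors form a null set. $\square$

Statement (c) does not mention the algorithm. Thus, for symmetric classes, a failure of the algorithm reflects a limitation of the fines themselves when exact feasibility is required.

## 6 Reversed Penalty Algorithm

We now allow violations that tend to zero. The class $\mathcal C$ need not be symmetric.

A *demand index* for a finite nonempty set $I$ of resources is a vector $w\in\mathbb R_+^I\setminus\{0\}$ such that

$$w^T\Delta\ge0\qquad\text{for all }\Delta\in\mathcal D_I. \tag{8}$$

In words, price cuts within $I$ never reduce any technology's $w$-weighted demand for $I$.

For a symmetric class, averaging over the permutations of $I$ shows that an index exists if and only if $(1,\dots,1)$ is one. This vector satisfies (8) for technologies with (GS) and (AD), since total demand does not fall and demand outside $I$ does not rise. It also satisfies (8) for *gross complements*, whose demands are nonincreasing in all prices. An example is $c(y)=y_1^2-y_1y_2+y_2^2$ on $[0,1]^2$. The two kinds of technology may occur in the same game.

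The following method raises fines only when none needs to be lowered. For each nonempty $I\subseteq\{1,\dots,m\}$, it uses a direction $w_I\in[0,1]^m$ that vanishes outside $I$ and has largest entry $1$.

**Reversed Penalty Algorithm**

**Step 0.** Choose $p^0\in\mathbb R^m_{++}$ and $\alpha_k>0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Set $k:=0$.

**Step 1.** Take any $\lambda^k$ satisfying (1) with $\rho=\rho(p^k)$. Put $x^k=x(\lambda^k)$ and

$$I_k=\{i\mid\lambda_i^{k,\nu}<\beta^\nu(p_i^k-\alpha_k)\text{ for some }\nu\}.$$

**Step 2.** If $I_k\ne\emptyset$, set $p^{k+1}=p^k-\alpha_kw_{I_k}$, increase $k$ and return to Step 1.

**Step 3.** Record $x^k$. Obtain $p^{k+1}$ by adding $\alpha_k$ to $p_i^k$ for each $i$ with $g_i(x^k)>0$. Increase $k$ and return to Step 1.

The fines stay positive, because $i\in I_k$ implies $p_i^k>\alpha_k$.

**Theorem 6.1.** *For any class $\mathcal C$, the following are equivalent.*

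*(a) Every finite nonempty set of resources has a demand index.*

*(b) There are directions $w_I$, depending only on $\mathcal C$, with the following property. In every $\mathcal C$-game and for every $\beta$, every run of the Reversed Penalty Algorithm records infinitely many points, and these converge to $x^*$.*

*(c) In every $\mathcal C$-game, for all $\beta$ and $\gamma>0$, there is $p\ge0$ such that all equilibria of $\mathrm{NEP}(\rho(p))$ are at distance less than $\gamma$ from $x^*$.*

*In (b), any demand indices, scaled to have largest entry $1$, may serve as the directions.*

*Proof.* **(a) implies (b).** Let $C$ denote constants that depend only on the game and $\beta$. Recall that $Z$ and $\nabla D=-z$ are Lipschitz continuous.

Suppose first that $I=I_k\ne\emptyset$. Define $\tilde\lambda_i=\lambda_i^k$ for $i\in I$, and $\tilde\lambda_i=p_i^k\beta$ otherwise. Then $\|\tilde\lambda-\lambda^k\|\le C\alpha_k$, and $\tilde\lambda$ arises from $\rho(p^k)$ by price cuts within $I$. Also $Z_i(\lambda^k)\le0$ for $i\in I$, by (1). Applying (8) to each player gives

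$$w_I^Tz(p^k)\le w_I^TZ(\tilde\lambda)\le w_I^TZ(\lambda^k)+C\alpha_k\le C\alpha_k .$$

It follows that

$$D(p^{k+1})\le D(p^k)+C\alpha_k^2. \tag{9}$$

Next let $k$ belong to the set $R$ of iterations with $I_k=\emptyset$. Then $\|\lambda^k-\rho(p^k)\|\le C\alpha_k$, so $\|g(x^k)-z(p^k)\|\le C\alpha_k$. Writing $V_k=\sum_ig_i(x^k)_+$, we obtain

$$D(p^{k+1})\le D(p^k)-\alpha_kV_k+C\alpha_k^2. \tag{10}$$

Since $D$ is bounded below on $\mathbb R^m_+$, (9) and (10) show that $D(p^k)$ converges and $\sum_{k\in R}\alpha_kV_k<\infty$. In particular, $\{p^k\}$ is bounded.

The positive quantity $\sum_ip_i^k$ loses at least $\alpha_k$ in Step 2 and gains at most $m\alpha_k$ in Step 3. Hence, for every $t$,

$$(m+1)\sum_{k\in R,\ k<t}\alpha_k\ \ge\ \sum_{k<t}\alpha_k-\sum_ip_i^0. \tag{11}$$

So $\sum_{k\in R}\alpha_k=\infty$. Along some subsequence of $R$ we therefore have $V_k\to0$ and $p^k\to\hat p$, which gives $z(\hat p)\le0$.

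If $z_i(\hat p)<0$, then eventually $\lambda_i^k=0$ along this subsequence. Since $I_k=\emptyset$, we get $p_i^k\le\alpha_k$, and so $\hat p_i=0$. Thus $\hat p$ is a clearing price.

It follows that $D(p^k)$ converges to the minimum of $D$ on $\mathbb R^m_+$. Every accumulation point of $\{p^k\}$ is then a clearing price, and $x(\rho(p^k))\to x^*$. For $k\in R$ we have $\|x^k-x(\rho(p^k))\|\le C\alpha_k$, which proves (b).

**(b) implies (c).** If (c) fails for some $\gamma$, Step 1 can always return an equilibrium at distance at least $\gamma$ from $x^*$.

**(c) implies (a).** Suppose that $I$ has no demand index. Then the convex cone generated by $\mathcal D_I$ meets the open negative orthant, since otherwise a separating hyperplane would supply an index. Approximate the coefficients of a negative vector in this cone by rationals and clear denominators. This gives $\Delta^1,\dots,\Delta^r\in\mathcal D_I$, possibly repeated, with $\sum_s\Delta^s<0$.

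Take the game of Lemma 4.2. Choose $\gamma\in(0,1/2]$ such that $\|\bar x-x^*\|\ge\gamma$ and all entries of $\bar\lambda$ are at most $P-\gamma$.

If $p_i\ge P-\gamma$ for all $i\in I$, then $\bar x$ is an equilibrium of $\mathrm{NEP}(\rho(p))$. If $p_i<P-\gamma$ for some $i\in I$, a simple player on $i$ consumes at least $1/2+\gamma$ at every equilibrium, whereas he consumes $1/2$ at $x^*$. In both cases some equilibrium is at distance at least $\gamma$ from $x^*$, so (c) fails. $\square$

The estimates (9)–(11) also hold for a constant step $\alpha$. For a fixed game, fixed $p^0$ and small $\alpha$, they show that a point with total violation $O(\alpha)$ is recorded within $\lceil\alpha^{-2}\rceil$ iterations. Its shadow prices lie within $O(\alpha)$ of $\Lambda^0$.

## 7 The River Basin Pollution Game

The test problem in [7] is the river basin game of [13]. Three players choose $x^\nu\ge0$. With $s=x^1+x^2+x^3$, their marginal costs are

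$$0.03x^1+0.01s-2.9,\qquad 0.11x^2+0.01s-2.88,\qquad 0.03x^3+0.01s-2.85,$$

and the shared constraints are

$$3.25x^1+1.25x^2+4.125x^3\le100,\qquad 2.2915x^1+1.5625x^2+2.8125x^3\le100 .$$

The marginal costs form the gradient of a strongly convex quadratic $\Phi$, so (A0) and (1) remain valid although the strategy sets are unbounded. For $\beta=(1,1,1)$, the unique normalized equilibrium and its price are

$$x^*\approx(21.145,\ 16.028,\ 2.726),\qquad p^*\approx(0.5744,\ 0).$$

Now consider the point with the exact coordinates

$$\bar x=(19.974,\ 22.187,\ 1.782).$$

The first constraint is tight and the second is slack. The marginal costs are exactly $-1.86135$, $0$ and $-2.35711$. Hence $\bar x$ is a GNE, and its unique multiplier is

$$\bar\lambda_1=\Big(\frac{1.86135}{3.25},\ 0,\ \frac{2.35711}{4.125}\Big)\approx(0.5727,\ 0,\ 0.5714),\qquad\bar\lambda_2=0 .$$

The cones admitted in [7, Section 6] satisfy $\Lambda_1\setminus\{0\}\subseteq\mathbb R^3_{++}$. So $\bar x$ is not restricted for any of them.

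Let the three players face equal fines $p=(p_1,p_2)$. If $p_1\ge0.573$, then $\bar x$ is an equilibrium of the penalized game. If $p_1<0.573$, minimize $\Phi+\sum_ip_i(g_i)_+$ over $x\ge0$. The minimizer is an equilibrium with a common multiplier $q\le p$. It is infeasible, since otherwise $q=p^*$.

These choices in Step 1 prevent termination for every admitted cone and every update rule that keeps the players' fines equal. The obstruction is that all three players have lower shadow prices at $\bar x$ than at $x^*$. We do not know whether this mechanism caused the particular failures reported in [7]. It does show that failure is possible when a restricted GNE exists and every subproblem is solved exactly.

## 8 Conclusion

We have studied fines proportional to fixed weights when the players may choose any equilibrium of the penalized game. For symmetric classes of resource sharing games, the controlled penalty algorithm always succeeds exactly under gross substitutes and the strict law of aggregate demand. For arbitrary classes, approximate enforcement is always possible exactly when demand indices exist, and the reversed algorithm then achieves it.

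Two questions remain. Our proof that gross substitutability is necessary uses more resources as the complementarity becomes weaker, so the exact domain for a fixed number of resources is open. We also have not determined how much a regulator gains by changing the player weights during the process.
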